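\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hh}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cdet}{c_{\mathrm{det}}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\sffamily NYTRO Revisited: The Optimal Constant for Early Stopping\\ in Fixed and Random Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a Nystr\"om subspace, stopped early, is a cheap substitute for Tikhonov regularization on the same subspace. We ask how much accuracy this substitution can cost on a single problem. In fixed design, the ratio of the two excess risks is known to be at most about $4$, and at most $1.69$ in continuous time. We characterize the optimal constant, in the limit of many iterations, as the value $c_*$ of a scalar minimax problem, and prove that $1.203<c_*\le 1.21$. It is attained by a random stopping time that ignores the data, and no stopping rule improves on it, even one that knows the target and the noise. For deterministic schedules fixed in advance, the optimal constant lies between $1.28$ and $1.29$. We then show that $c_*$ is also the optimal constant in random design, under an explicit condition on the sample size. This holds for every bounded kernel, input distribution and square integrable target, and for every way of selecting the Nystr\"om points from the inputs.
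\end{abstract}

\section{Introduction}

On large datasets, the choice between two learning algorithms is often made on computational grounds. One then wants to know what the cheaper algorithm gives up. Learning rates answer this only in part, since they describe the worst problem in a class and hide constant factors. A more informative answer is a bound on the ratio of the two risks that holds for each problem.

\citet{nytro} proved such a bound for NYTRO, an algorithm that combines early stopping \citep{yao,raskutti} with Nystr\"om subsampling \citep{smola,williams}. In fixed design, its excess risk after $t$ iterations is at most $4(1+\frac1{t-1})^2$ times that of Tikhonov regularization on the same subspace. For gradient flow, \citet{ali} lowered the factor to $1.6862$. To our knowledge, this is still the best constant for plain gradient methods that is valid for every target. In random design, comparisons of this type have been proved under assumptions on the features and with unspecified constants \citep{wu,kim}. They do not cover subspaces that depend on the sample.

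In this paper we determine the best possible constant, and show that it is the same in the two designs. The main observation is that different stopping times have different worst cases. Drawing the stopping time at random therefore gives a better guarantee than any fixed choice, and by duality the best random choice has the same guarantee as an oracle. Section~\ref{sec:setting} gives the setting and the known comparisons. Section~\ref{sec:main} presents the stopping rule and our results, which are discussed in Section~\ref{sec:discussion}. All proofs are in the appendix.

\section{Learning and Regularization}\label{sec:setting}

We first define the problem and the two estimators, and then review what is known about the ratio of their risks.

\subsection{The Learning Problem}\label{sec:problem}

Let $k$ be a positive definite kernel on an input space $\mathcal X$, let $\hh$ be its reproducing kernel Hilbert space, and write $k_x=k(x,\cdot)$. We observe
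\[
y_i=f_*(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
where the $\epsilon_i$ are i.i.d.\ with mean zero and variance $\sigma^2\ge0$. Put $\mu=(f_*(x_i))_{i\le n}$ and $\nor{f}_n^2=\frac1n\sum_i f(x_i)^2$, and let $K$ be the kernel matrix.

In \emph{fixed design} the inputs are deterministic, and the excess risk of $f\in\hh$ is
\[
R(f)=\nor{f-f_*}_n^2-\inf_{h\in\hh}\nor{h-f_*}_n^2=\frac1n\sum_{i=1}^n\big(f(x_i)-(P\mu)_i\big)^2,
\]
where $P$ is the orthogonal projection on the range of $K$.

In \emph{random design} the inputs are i.i.d.\ with law $\nu$, and are independent of the noise. Here we assume that $k$ is measurable, $\hh$ is separable, $k(x,x)\le\kappa^2$ for all $x$, and $f_*\in L^2(\nu)$. The risk is
\[
R_\nu(f)=\nor{f-f_*}_\nu^2=\int (f-f_*)^2\,d\nu .
\]
It is the excess risk over $\hh$ whenever $f_*$ lies in the closure of $\hh$ in $L^2(\nu)$, but we do not assume this.

\subsection{Early Stopping and Nystr\"om Methods}

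Let $M=\{\tilde x_1,\dots,\tilde x_m\}$ be a subset of the inputs, and let $\hh_M$ be the span of the functions $k_{\tilde x_j}$. The set $M$ may be any measurable function of the inputs and of auxiliary randomness independent of the data. Define $(K_{nm})_{ij}=k(x_i,\tilde x_j)$ and $(K_{mm})_{ij}=k(\tilde x_i,\tilde x_j)$. Take $W$ of full column rank with $WW^\top=K_{mm}^\dagger$, and set $A=K_{nm}W$. The map
\[
\beta\mapsto f_\beta=\sum_{j=1}^m (W\beta)_j\,k_{\tilde x_j}
\]
is an isometry onto $\hh_M$, and $A\beta$ is the vector of values of $f_\beta$ at the inputs.

\emph{Nystr\"om kernel regularized least squares} (NKRLS) minimizes $\frac1n\sum_i(f(x_i)-y_i)^2+\la\nor{f}_\hh^2$ over $\hh_M$. Its solution is
\[
\tilde f_\la=f_{\tilde\beta},\qquad \tilde\beta=(A^\top A+\la nI)^{-1}A^\top y .
\]
When $M$ contains all the inputs, this is the usual KRLS estimator $\bar f_\la$. NYTRO instead runs $N$ steps of unpenalized gradient descent,
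\begin{equation}\label{eq:nytro}
\hat f_N=f_{\beta_N},\qquad \beta_j=\beta_{j-1}-\frac{\gamma}{n}A^\top(A\beta_{j-1}-y),\qquad\beta_0=0 .
\end{equation}
The step $\gamma>0$ is required to satisfy $\gamma\nor{A}^2\le n$. This holds for $\gamma\le1/\max_ik(x_i,x_i)$.

\subsection{Known Comparisons}\label{sec:known}

Our starting point is the following result.

\begin{theorem}[Theorem 5 of \citealp{nytro}]\label{thm:old}
In fixed design, for every $M$ and every integer $t\ge2$,
\[
\E R(\hat f_t)\le 4\Big(1+\frac1{t-1}\Big)^2\,\E R\big(\tilde f_{1/(\gamma t)}\big).
\]
\end{theorem}

The proof compares the two spectral filters one eigenvalue at a time. With the same pairing of time and penalty, \citet{ali} obtained the constant $1.6862$ for gradient flow, and \citet{hucker} extended it to penalized flows. \citet{wang} give $1.5376$ for a flow with momentum. Smaller constants are known when the risk is \emph{averaged} over an isotropic prior on the target and both methods are optimally tuned. In that case \citet{ali} obtain $1.2147$, and \citet{sheng} obtain $1.0786$ by stopping at time $\tau/\la$ and optimizing the number $\tau$. We borrow this rescaling below. Averaged bounds give no guarantee for an individual target.

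For random design, \citet{ali} left open whether their comparison holds at a fixed target. \citet{wu} proved a comparison up to a constant for well specified linear models with bounded signal to noise ratio. They assume that the whitened features have independent sub-Gaussian coordinates, together with a symmetry condition. \citet{kim} sharpened the risk bounds in that model. Precise risk formulas for analytic filters are available under power law decay \citep{li} or under concentration of the features \citep{cheng}. These works do not treat subsampling. For Nystr\"om methods, the random design results we know are learning rates under source and capacity conditions \citep[e.g.][]{rudi,linrosasco,lincevher}.

This leaves two questions: what is the best constant for a fixed target, and does it remain valid out of sample when $M$ is chosen from the data?

\section{Proposed Algorithm and Main Results}\label{sec:main}

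We keep the iteration~\eqref{eq:nytro} and change only the time at which it is stopped.

\subsection{The Algorithm}

Let $\pi$ be a probability distribution on $(0,\infty)$. To compete with NKRLS at parameter $\la$, set $t=1/(\gamma\la)$, which need not be an integer. Draw $\tau$ from $\pi$, independently of everything else, and return
\begin{equation}\label{eq:rule}
\hat f_T,\qquad T=\lceil \tau t\rceil .
\end{equation}
The point mass $\pi=\delta_1$ gives the rule of Theorem~\ref{thm:old}. Our explicit choice is
\[
\pi_2=0.535\,\delta_{0.36}+0.465\,\delta_{1.25},
\]
for which $\E T\le0.78\,t+1$.

To measure the quality of $\pi$, define for $\xi>0$
\[
b(\tau,\xi)=(1+\xi)^2e^{-2\tau\xi},\qquad v(\tau,\xi)=\Big(1+\frac1\xi\Big)^2\big(1-e^{-\tau\xi}\big)^2 .
\]
These are the ratios of the squared biases and of the variances of gradient flow at time $\tau/\la$ and of Tikhonov regularization, at the eigenvalue $\xi\la$. Let
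\[
c(\pi)=\sup_{\xi>0}\ \max\big\{\E_\pi b(\tau,\xi),\ \E_\pi v(\tau,\xi)\big\},\qquad
c_*=\inf_\pi c(\pi),\qquad \cdet=\inf_{\tau>0}c(\delta_\tau).
\]

\subsection{Error Analysis}

We begin with fixed design. Expectations include the draw of $\tau$.

\begin{theorem}[NYTRO and NKRLS]\label{thm:main}
In fixed design, for every $M$, every $t>0$ and every $\pi$ with $c(\pi)<\infty$, the rule~\eqref{eq:rule} satisfies
\[
\E R(\hat f_T)\le c(\pi)\Big(1+\frac2t\Big)^2\,\E R\big(\tilde f_{1/(\gamma t)}\big).
\]
The infimum defining $c_*$ is attained, and
\begin{equation}\label{eq:values}
1.203<c_*\le c(\pi_2)\le1.21,\qquad 1.28<\cdet\le c(\delta_{0.58})<1.29 .
\end{equation}
\end{theorem}

In particular, on every problem at least one of the two iterates $\lceil0.36t\rceil$ and $\lceil1.25t\rceil$ is within the factor $1.21(1+2/t)^2$ of NKRLS. The single iterate $\lceil0.58t\rceil$ is always within $1.29(1+2/t)^2$.

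The next result shows that neither $c_*$ nor $\cdet$ can be lowered. It allows the step in~\eqref{eq:nytro} to take a different value $\gamma_j$ at each iteration. We call a problem \emph{normalized} if $\max_ik(x_i,x_i)=1$, so that the standard step is $\gamma=1$.

\begin{theorem}[Optimality]\label{thm:lower}
In fixed design the following hold.
\begin{enumerate}
\item[(a)] Let $0<c<c_*$. For every sufficiently large $t$ there are a normalized problem and a set $M$ such that
\[
R(\hat f_N)>c\;\E R\big(\tilde f_{1/t}\big)
\]
for every realization of the noise, every $N\ge0$ and all steps $\gamma_1,\dots,\gamma_N\in[0,1]$.
\item[(b)] Let $t\ge8$, and fix $N$ and arbitrary real steps $\gamma_1,\dots,\gamma_N$. If $\E R(\hat f_N)\le c\,\E R(\tilde f_{1/t})$ for all normalized problems and all $M$, then $c\ge\cdet$.
\end{enumerate}
\end{theorem}

Part (a) holds for each realization of the noise. It therefore covers every stopping rule, including those that use the outputs or $f_*$ itself. Part (b) shows that long or negative steps do not help a deterministic schedule fixed in advance.

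As in \citet{nytro}, a comparison with KRLS follows by combining Theorem~\ref{thm:main} with the analysis of uniform sampling in \citet{bach}.

\begin{corollary}[NYTRO and KRLS]\label{cor:krls}
In fixed design, let $\la=1/(\gamma t)$, $\delta\in(0,1)$ and $\tilde d(\la)=n\max_i(K(K+\la nI)^{-1})_{ii}$. Let $M$ be a uniformly random subset of size
\[
m\ge\Big(\frac{32\,\tilde d(\la)}{\delta}+2\Big)\log\frac{n\max_ik(x_i,x_i)}{\delta\la}.
\]
Then, for $\gamma\le 1/\max_i k(x_i,x_i)$ and $\pi=\pi_2$,
\[
\E R(\hat f_T)\le1.21\,(1+4\delta)\Big(1+\frac2t\Big)^2\,\E R(\bar f_\la).
\]
\end{corollary}

We now turn to random design. Two difficulties appear. The risk is no longer diagonal in the basis that diagonalizes the estimators, and $\hh_M$ depends on the sample in an arbitrary way. Let $\Sigma=\int k_x\otimes k_x\,d\nu(x)$ be the covariance operator, and let
\[
\tilde d_\nu(\la)=\sup_x\,\scal{k_x}{(\Sigma+\la I)^{-1}k_x}_\hh\le\kappa^2/\la
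\]
be the population version of $\tilde d$. For $t\ge1$ set
\begin{equation}\label{eq:eta}
D=\max\big\{1,\ \tilde d_\nu(\kappa^2/t^2)\big\}\le t^2,\qquad \eta=\sqrt{\frac{D\log(2nt)}{n}} .
\end{equation}

\begin{theorem}[Random design]\label{thm:random}
Let $\gamma=1/\kappa^2$, $t\ge1$ and $\eta<1/64$. For every $f_*\in L^2(\nu)$, every rule selecting $M$ from the inputs and every $\pi$ with $c(\pi)<\infty$,
\[
\E R_\nu(\hat f_T)\le c(\pi)\Big(1+\frac2t\Big)^2\,\frac{1+64\eta}{1-64\eta}\ \E R_\nu\big(\tilde f_{1/(\gamma t)}\big).
\]
Conversely, let $0<c<c_*$ and let $t$ be sufficiently large. There is a sequence of problems, indexed by $n$, with $\kappa=\gamma=1$ and $\eta\to0$, such that for all large $n$
\[
\E R_\nu(\hat f_N)>c\;\E R_\nu\big(\tilde f_{1/t}\big)
\]
for every $N$ chosen as a function of the inputs and of auxiliary randomness.
\end{theorem}

The bound has no additive remainder. It needs no source condition, no assumption on the signal to noise ratio and no lower bound on $m$.

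\subsection{Discussion}\label{sec:discussion}

Table~\ref{tab:constants} collects the constants for plain gradient methods that are valid for every target. Since $\la$ is arbitrary, they apply in particular to the best $\la$ for the problem at hand. As $1.21=1.1^2$, suitably stopped NYTRO loses at most ten percent in root mean squared error when $t\to\infty$. On some problems every iterate loses more than $9.6$ percent.

\begin{table}[h]
\centering
\caption{Leading Constant in the Comparison with Tikhonov Regularization.}\label{tab:constants}
\smallskip
{\small
\begin{tabular}{llll}
\toprule
Result & Stopping time & Design & Constant\\
\midrule
\citet{nytro} & $t$ & fixed & $4$\\
\citet{ali} & $t$ (flow) & fixed & $1.6862$\\
This paper & best fixed multiple of $t$ & fixed, random & $\cdet\in(1.28,\,1.29)$\\
This paper & randomized, or oracle & fixed, random & $c_*\in(1.203,\,1.21]$\\
\bottomrule
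\end{tabular}}
\end{table}

The random design correction vanishes when $\eta\to0$. Without any assumption on $\nu$, this is the case when $t^2\log n=o(n)$. Suppose next that $\tilde d_\nu(\la)=O(\la^{-p})$, and that $\la$ has the order $n^{-1/(2s+p)}$ usually chosen for a target with source exponent $s$. Then $\eta\to0$ as soon as $p<2s$. This includes all $s\ge1/2$, that is $f_*\in\hh$, when $p<1$.

Taking $\pi=\delta_1$ and letting $M$ be the whole sample shows that the constant $1.6862$ holds out of sample for each target, up to a factor tending to one as $t\to\infty$ and $\eta\to0$. This answers the question of \citet{ali} for bounded features in that range.

\begin{remark}[Scope of the results]
We have no closed form for $c_*$, and its optimality refers to the limit $t\to\infty$. We do not claim that the corrections in $1/t$ and $\eta$ are the best possible. The lower bounds concern single iterates; a geometric average of all the iterates reproduces Tikhonov regularization, as observed by \citet{neu}. Rules that select $M$ using the noisy outputs are not covered.
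\end{remark}

\appendix

\section{Proofs}

Let $U=\frac\gamma nAA^\top$, with eigenvalues $u_i\in[0,1]$ and orthonormal eigenvectors $\psi_i$. By Prop.~\ref{prop:spectral}, each estimator is described by a residual function $r$. This is $\hat r(u)=(1-u)^T$ for NYTRO, and $\tilde r(u)=1/(1+tu)$ for NKRLS with $\la=1/(\gamma t)$. We write $C=c(\pi)(1+2/t)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $M$ and $\tau$. The fitted values are $(I-r(U))y$. Since $r(0)=1$ and the range of $U$ is contained in that of $K$, we have $(I-r(U))\mu=(I-r(U))P\mu$. The expectation of $nR$ over the noise is therefore
\begin{equation}\label{eq:risk}
\sum_i r(u_i)^2\scal{\psi_i}{P\mu}^2+\sigma^2\sum_i\big(1-r(u_i)\big)^2 .
\end{equation}
Averaging over $\tau$ and applying Prop.~\ref{prop:filter} to each term proves the risk bound. That $c_*$ is attained is part of Prop.~\ref{prop:dual}. It remains to prove~\eqref{eq:values}.

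\medskip\noindent\textbf{Lower Bound on $c_*$.}
For $z\ge0$,
\[
92z+45(1-z)^2+27(1-z^2)^2=72+z(3z-1)^2(3z+2)\ge72 .
\]
Set $z=e^{-2.8\tau}$ and average over $\pi$. Use $\E_\pi b\le c(\pi)$ at $\xi=1.4$, and $\E_\pi v\le c(\pi)$ at $\xi=2.8$ and $\xi=5.6$. This gives
\[
72\le c(\pi)\Big[\frac{92}{2.4^2}+45\Big(\frac{2.8}{3.8}\Big)^2+27\Big(\frac{5.6}{6.6}\Big)^2\Big]\le59.85\,c(\pi).
\]
Hence $c_*\ge72/59.85>1.203$.

\medskip\noindent\textbf{Bound of the Bias for $\pi_2$.}
Write $\E_{\pi_2}b=B_1+B_2$, where $B_1(\xi)=0.535(1+\xi)^2e^{-0.72\xi}$ and $B_2(\xi)=0.465(1+\xi)^2e^{-2.5\xi}$. The function $B_2$ is decreasing, while $B_1$ increases up to $16/9$ and then decreases. On $(0,16/9)$ put
\[
\rho(\xi)=\frac{B_1'(\xi)}{-B_2'(\xi)}=\frac{0.535\,(1.28-0.72\xi)}{0.465\,(0.5+2.5\xi)}\,e^{1.78\xi}.
\]
Then
\[
(\log\rho)'(\xi)=1.78-\frac1{16/9-\xi}-\frac1{\xi+1/5}\le1.78-\frac4{16/9+1/5}<0 .
\]
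Also $\rho(1.35)>1.01$ and $\rho(1.37)<0.99$. So $B_1+B_2$ attains its maximum in $[1.35,1.37]$, and this maximum is at most
\[
B_1(1.37)+B_2(1.35)<1.1207+0.0879<1.21 .
\]

\medskip\noindent\textbf{Bound of the Variance for $\pi_2$.}
We have $v(\tau,\xi)=(1+\xi)^2/q_\tau(\xi)^2$, where
\[
q_\tau(\xi)=\frac{\xi}{1-e^{-\tau\xi}}=\frac\xi2+\frac\xi2\coth\frac{\tau\xi}2 .
\]
This function is convex, because $(z\coth z)''=2(z\coth z-1)/\sinh^2z\ge0$. It thus lies above its tangent at any $\xi_0>0$, which has
\[
\text{intercept }\ \xi_0\theta,\qquad\text{slope }\ \frac1{1-e^{-\tau\xi_0}}-\theta,\qquad\text{where }\ \theta=\frac{\tau\xi_0e^{-\tau\xi_0}}{(1-e^{-\tau\xi_0})^2}.
\]
Let $a_1+s_1\xi$ and $a_2+s_2\xi$ be the tangents for $\tau=0.36$ and $\tau=1.25$, with their coefficients rounded down. With $w=\xi/(1+\xi)$,
\[
\E_{\pi_2}v(\tau,\xi)\le V(\xi):=\frac{0.535}{(a_1(1-w)+s_1w)^2}+\frac{0.465}{(a_2(1-w)+s_2w)^2}.
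\]
The right side is convex in $w\in[0,1]$, so on any interval it is bounded by the larger of its values at the two ends. The following six intervals cover $(0,\infty)$. The last two columns are rounded up.

\begin{center}\small
\begin{tabular}{cccccccc}
\toprule
interval & $\xi_0$ & $a_1$ & $s_1$ & $a_2$ & $s_2$ & $V$(left) & $V$(right)\\
\midrule
$[0,1.5]$ & 1 & 2.7479 & 0.5597 & 0.7034 & 0.6980 & 1.0107 & 1.2084\\
$[1.5,2.4]$ & 2 & 2.6608 & 0.6179 & 0.4871 & 0.8458 & 1.2026 & 1.2087\\
$[2.4,3.3]$ & 2.8 & 2.5540 & 0.6625 & 0.3146 & 0.9187 & 1.2070 & 1.2081\\
$[3.3,4.8]$ & 4 & 2.3437 & 0.7245 & 0.1365 & 0.9726 & 1.2093 & 1.2087\\
$[4.8,8]$ & 5.6 & 2.0011 & 0.7962 & 0.0358 & 0.9945 & 1.2071 & 1.2082\\
$[8,\infty]$ & 10 & 1.0396 & 0.9241 & 0.0004 & 0.9999 & 1.1981 & 1.0916\\
\bottomrule
\end{tabular}
\end{center}
Together with the bound of the bias, this proves $c(\pi_2)\le1.21$.

\medskip\noindent\textbf{Point Masses.}
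For $\tau<1$, differentiation gives
\begin{equation}\label{eq:supb}
\sup_\xi b(\tau,\xi)=b(\tau,1/\tau-1)=\big(e^{\tau-1}/\tau\big)^2 .
\end{equation}
At $\tau=0.58$ this value lies in $(1.283,1.284)$. The tangent at $\xi_0=5.05$ gives $q_{0.58}(\xi)\ge0.881(1+\xi)$, so $v(0.58,\xi)\le0.881^{-2}<1.289$. Hence $c(\delta_{0.58})<1.29$.

Finally, $b$ decreases and $v$ increases in $\tau$. So $c(\delta_\tau)>1.283$ for $\tau\le0.58$, and $c(\delta_\tau)\ge v(0.58,5)>1.285$ for $\tau\ge0.58$. Thus $\cdet>1.28$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $U=AA^\top/n$. By Prop.~\ref{prop:spectral}, the residual of NYTRO at the eigenvalue $\xi/t$ is
\[
p(\xi)=\prod_{j=1}^N(1-\gamma_j\xi/t),
\]
and that of NKRLS is $1/(1+\xi)$.

\medskip\noindent\textbf{Part (a).}
Take $d$ and $(\xi_i,\mu_i)_{i\le d}$ from Prop.~\ref{prop:dual}; they do not depend on $t$. Let $t$ be so large that $n=\lfloor t/\max_i\xi_i\rfloor\ge d+1$. Use the linear kernel on $\R^{d+1}$, with standard basis $(e_i)$, and the inputs
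\[
x_i=\sqrt{n\xi_i/t}\;e_i\ \ (i\le d),\qquad x_{d+1}=e_{d+1},\qquad x_i=0\ \ (i>d+1).
\]
This problem is normalized. Let $M=\{x_1,\dots,x_d\}$. Let $f_*$ be linear, with $f_*(x_i)=\mu_i$ for $i\le d$ and $f_*(x_{d+1})=0$, and let the noise be uniform on $\{\pm1\}$. Then $U=\mathrm{diag}(\xi_1/t,\dots,\xi_d/t,0,\dots,0)$, so that
\[
n\,\E R(\tilde f_{1/t})=\sum_{i\le d}\frac{\mu_i^2+\xi_i^2}{(1+\xi_i)^2},\qquad
nR(\hat f_N)=\sum_{i\le d}\big(p(\xi_i)\mu_i-(1-p(\xi_i))\epsilon_i\big)^2 .
\]
Put $\tau=\sum_j\gamma_j/t$. For $\xi<t$ and steps in $[0,1]$ we have $e^{-\tau\xi/(1-\xi/t)}\le p(\xi)\le e^{-\tau\xi}$, and hence
\begin{equation}\label{eq:flow}
0\le e^{-\tau\xi}-p(\xi)\le\tau\xi e^{-\tau\xi}\,\frac{\xi}{t-\xi}\le\frac\xi{t-\xi}.
\end{equation}
So $nR(\hat f_N)$ differs from the sum on the left of~\eqref{eq:hard} by $O(1/t)$, uniformly in $N$, the steps and the noise. Since~\eqref{eq:hard} is strict, the claim follows for large $t$.

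\medskip\noindent\textbf{Part (b).}
Suppose that $c<\cdet$. Increasing $c$ if necessary, we may assume $c>1.28$.

Every $u\in(0,1]$ is the only nonzero eigenvalue of $U$ in some normalized problem. Indeed, take the linear kernel on $\R$, $n\ge1/u$, $x_1=1$ and $M=\{x_1\}$, and choose the other inputs in $[0,1]$ so that $\frac1n\sum_ix_i^2=u$. Apply~\eqref{eq:risk} first with $f_*(x)=x$ and $\sigma=0$, and then with $f_*=0$ and $\sigma=1$. This gives
\begin{equation}\label{eq:necessary}
(1+\xi)^2p(\xi)^2\le c,\qquad (1+1/\xi)^2(1-p(\xi))^2\le c\qquad(0<\xi\le t).
\end{equation}

Choose $a\in(0,1)$ with $e^{a-1}/a=\sqrt c$, and put $\xi_1=1/a-1$. By~\eqref{eq:supb}, $\sup_\xi b(a,\xi)=b(a,\xi_1)=c$. As $c(\delta_a)\ge\cdet>c$, there is $\xi_2$ with $v(a,\xi_2)>c$. The bound $v(a,\xi)\le a^2(1+\xi)^2$ shows that $\xi_2>\xi_1$. Moreover $(1+1/\xi_2)^2>c>1.28$, so $\xi_2<8\le t$.

On $(0,\xi_2]$ we have $(1+1/\xi)^2>c$, so by~\eqref{eq:necessary} the polynomial $p$ has no zero there. All its factors are then positive on $[0,\xi_2]$, and $\log p$ is concave on this interval with $\log p(0)=0$. The first inequality in~\eqref{eq:necessary} gives $p(\xi_1)\le e^{-a\xi_1}$, and concavity yields $p(\xi_2)\le e^{-a\xi_2}$. Thus
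\[
(1+1/\xi_2)^2(1-p(\xi_2))^2\ge v(a,\xi_2)>c,
\]
which contradicts~\eqref{eq:necessary}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:krls}]
Let $Z=AA^\top=K_{nm}K_{mm}^\dagger K_{nm}^\top$. Theorem~1 of \citet{bach} states that, under the given condition on $m$ and for every $z\in\R^n$,
\[
\E\nor{Z(Z+\la nI)^{-1}(z+\epsilon)-z}^2\le(1+4\delta)\,\E\nor{K(K+\la nI)^{-1}(z+\epsilon)-z}^2 ,
\]
where the expectation is over $M$ and the noise. For $z=P\mu$ this reads $\E R(\tilde f_\la)\le(1+4\delta)\E R(\bar f_\la)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\hat h$ and $\tilde h$ be the outputs of NYTRO and NKRLS when $y$ is replaced by $\mu$, and let $h$ denote either of them. The noise is centered and independent of the inputs, $M$ and $\tau$. By~\eqref{eq:expansion}, the expected risk of either estimator is
\begin{equation}\label{eq:bv}
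\E\nor{h-f_*}_\nu^2+\sigma^2\,\E\sum_{u_i>0}\big(1-r(u_i)\big)^2\nor{\chi_i}_\nu^2 .
\end{equation}

\medskip\noindent\textbf{Bound of the Variance.}
The $u_i$ and $\chi_i$ are independent of $\tau$. By Prop.~\ref{prop:filter}, the second term of~\eqref{eq:bv} for NYTRO is at most $C$ times that for NKRLS.

\medskip\noindent\textbf{Bound of the Bias.}
The idea is that the norm of $\tilde h$ in $\hh$ is controlled by its own training residual, whatever $M$ is. Let $\la_0=\kappa^2/t^2$ and $\hat J(f)=\nor{f-f_*}_n^2+\la_0\nor{f}_\hh^2$. Since $\la_0\gamma=1/t^2$, Prop.~\ref{prop:spectral} gives
\[
\nor{h-f_*}_n^2=\frac1n\sum_ir(u_i)^2\scal{\psi_i}{\mu}^2,\qquad
\la_0\nor{h}_\hh^2=\frac1n\sum_{u_i>0}\frac{(1-r(u_i))^2}{t^2u_i}\scal{\psi_i}{\mu}^2 .
\]
For NKRLS, $(1-\tilde r(u))^2/(t^2u)=u\,\tilde r(u)^2\le\tilde r(u)^2\le1$. Therefore
\[
\hat J(\tilde h)\le2\nor{\tilde h-f_*}_n^2\le2\nor{f_*}_n^2 .
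\]
For NYTRO, averaging over $\tau$ alone, Prop.~\ref{prop:filter} gives
\[
\E_\tau\nor{\hat h-f_*}_n^2\le C\nor{\tilde h-f_*}_n^2,\qquad\E_\tau\hat J(\hat h)\le C\hat J(\tilde h).
\]
Put $B=\E\nor{\tilde h-f_*}_n^2$. Since $\tilde r\ge1/(2t)$ on $[0,1]$, we have $\nor{f_*}_\nu^2/t^2\le4B$. Apply Prop.~\ref{prop:transfer} to $\tilde h$ with $Q=2$, and to $\hat h$ with $Q=2C$. The error terms are at most $48\eta B+16\eta B=64\eta B$ and $64\eta CB$, respectively. Thus
\[
\E\nor{\tilde h-f_*}_\nu^2\ge(1-64\eta)B,\qquad\E\nor{\hat h-f_*}_\nu^2\le(1+64\eta)\,CB .
\]
With the bound of the variance, this proves the first claim.

\medskip\noindent\textbf{Optimality.}
Take $(\xi_i,\mu_i)_{i\le d}$ from Prop.~\ref{prop:dual}. Let $t>\sum_i\xi_i$ and $p_i=\xi_i/t$. Average~\eqref{eq:hard} over uniform signs and use~\eqref{eq:flow}. For large $t$ this gives
\begin{equation}\label{eq:limit}
\inf_{N\ge0}\sum_i\Big[(1-p_i)^{2N}\mu_i^2+\big(1-(1-p_i)^N\big)^2\Big]>c\sum_i\frac{\mu_i^2+\xi_i^2}{(1+\xi_i)^2}.
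\end{equation}
Fix such a $t$. Use the linear kernel on $\mathcal X=\{0,e_1,\dots,e_d\}\subset\R^d$, with $\nu(e_i)=p_i$ and the remaining mass at $0$. Let $f_*(e_i)=\mu_i/\sqrt{np_i}$, $f_*(0)=0$ and $\sigma=1$, and let $M$ be the whole sample. Since $D\le t^2$, we have $\eta\to0$.

Let $\hat p_i$ be the fraction of the inputs equal to $e_i$. The value of either estimator at $e_i$ is $1-r(\hat p_i)$ times the mean of the outputs observed there. Given the inputs and $N$, the expectation of $nR_\nu$ is therefore
\[
\sum_i\Big[r(\hat p_i)^2\mu_i^2+\big(1-r(\hat p_i)\big)^2\frac{p_i}{\hat p_i}\Big],
\]
where the second summand is zero if $\hat p_i=0$. Almost surely $\hat p_i\to p_i\in(0,1)$.

For NKRLS this expression is bounded, since $(1-\tilde r(u))^2/u\le t^2$. Its expectation thus tends to the sum on the right of~\eqref{eq:limit}. For NYTRO, the functions $u\mapsto(1-u)^N$ are equicontinuous at each $p_i$. So the infimum of the expression over $N$ tends almost surely to the left side of~\eqref{eq:limit}. Fatou's lemma concludes the proof.
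\end{proof}

\section{Some Useful Results}

The first proposition is the standard spectral form of the two estimators.

\begin{proposition}[Spectral form]\label{prop:spectral}
The range of $U$ is contained in that of $K$, and $\nor{U}\le\gamma\max_ik(x_i,x_i)$. For $u_i>0$, let $\chi_i=f_\beta$ with $\beta=\frac{\gamma}{nu_i}A^\top\psi_i$. These functions are orthogonal in $\hh$, with $\nor{\chi_i}_\hh^2=\gamma/(nu_i)$, and the vector of values of $\chi_i$ at the inputs is $\psi_i$. Both estimators have the form
\begin{equation}\label{eq:expansion}
f=\sum_{u_i>0}\big(1-r(u_i)\big)\scal{\psi_i}{y}\,\chi_i ,
\end{equation}
with $r(u)=1/(1+tu)$ for $\tilde f_{1/(\gamma t)}$, and $r(u)=\prod_{j\le N}(1-\gamma_ju/\gamma)$ for NYTRO with steps $\gamma_1,\dots,\gamma_N$.
\end{proposition}

\begin{proof}
Each column of $A$ is the vector of values of a function in $\hh$, so it lies in the range of $K$. The $i$-th row of $A$ is the coordinate vector of the projection of $k_{x_i}$ on $\hh_M$. Hence $\nor{U}\le\tr U\le\gamma\max_ik(x_i,x_i)$. The properties of $\chi_i$ follow from $AA^\top\psi_i=(nu_i/\gamma)\psi_i$.

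The residual vector $y-A\beta$ equals $(I+tU)^{-1}y$ for NKRLS. For NYTRO it starts at $y$ and is multiplied by $I-\gamma_jU/\gamma$ at step $j$. So in both cases $A\beta=(I-r(U))y$. Also $\beta$ lies in the range of $A^\top$, on which $A$ is injective. This gives~\eqref{eq:expansion}.
\end{proof}

\begin{proposition}[Comparison of the filters]\label{prop:filter}
Let $t>0$, $\tau\sim\pi$, $T=\lceil\tau t\rceil$ and $C=c(\pi)(1+2/t)^2<\infty$. Then $C\ge1$ and, for all $u\in[0,1]$,
\[
\E(1-u)^{2T}\le\frac{C}{(1+tu)^2},\qquad\E\big(1-(1-u)^T\big)^2\le C\Big(\frac{tu}{1+tu}\Big)^2 .
\]
\end{proposition}

\begin{proof}
Letting $\xi\to0$ in $\E_\pi b$ shows that $c(\pi)\ge1$. By continuity it suffices to treat $u\in(0,1)$. Put $\xi=-t\log(1-u)$. Then $(1-u)^{\tau t}=e^{-\tau\xi}$ and $tu\le\xi\le tu/(1-u)$. The last inequality is equivalent to $\frac1{tu}\le\frac1\xi+\frac1t$.

Since $T\ge\tau t$, we have $(1+tu)^2(1-u)^{2T}\le b(\tau,\xi)$, which proves the first bound. Since $T\le\tau t+1$, we have $1-(1-u)^T\le(1-e^{-\tau\xi})+ue^{-\tau\xi}$. Therefore
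\begin{align*}
\Big(1+\frac1{tu}\Big)\big(1-(1-u)^T\big)
&\le\Big(1+\frac1\xi+\frac1t\Big)(1-e^{-\tau\xi})+\Big(u+\frac1t\Big)e^{-\tau\xi}\\
&=\sqrt{v(\tau,\xi)}+\frac1t+ue^{-\tau\xi}
\ \le\ \sqrt{v(\tau,\xi)}+\frac{1+\sqrt{b(\tau,\xi)}}{t}.
\end{align*}
By Minkowski's inequality, the $L^2(\pi)$ norm of the right side is at most $\sqrt{c(\pi)}\,(1+2/t)$.
\end{proof}

The next proposition uses the classical duality between randomized rules and least favorable priors. Here the least favorable mixture can be realized as a single problem, because the risk is a sum over eigenvalues.

\begin{proposition}[A least favorable problem]\label{prop:dual}
The infimum defining $c_*$ is attained. For every $0<c<c_*$ there are $d\ge1$, positive numbers $\xi_1,\dots,\xi_d$ and real numbers $\mu_1,\dots,\mu_d$ such that
\begin{equation}\label{eq:hard}
\inf_{\tau\ge0}\ \min_{\epsilon\in\{\pm1\}^d}\ \sum_{i=1}^d\big(e^{-\tau\xi_i}\mu_i-(1-e^{-\tau\xi_i})\epsilon_i\big)^2>c\sum_{i=1}^d\frac{\mu_i^2+\xi_i^2}{(1+\xi_i)^2}.
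\end{equation}
\end{proposition}

\begin{proof}
For each $\xi>0$, the functions $b(\cdot,\xi)$ and $v(\cdot,\xi)$ extend continuously to the compact interval $[0,\infty]$. Let $\mathcal F$ be the convex hull of all these functions. The formula $c(\pi)=\sup_{F\in\mathcal F}\int F\,d\pi$ extends $c$ to the probability measures on $[0,\infty]$. This set is convex and weakly compact, and $c$ is lower semicontinuous, so $c$ has a minimizer. An atom at $0$ or $\infty$ makes $c(\pi)$ infinite, since $b(0,\xi)$ and $v(\infty,\xi)$ are unbounded in $\xi$. The minimizer is thus a distribution on $(0,\infty)$, and the minimum is $c_*$.

The map $(\pi,F)\mapsto\int F\,d\pi$ is bilinear and continuous in each argument. Both sets are convex and the first is compact. The minimax theorem \citep{sion} then gives
\[
c_*=\sup_{F\in\mathcal F}\ \min_{\tau\in[0,\infty]}F(\tau).
\]
Choose a convex combination $F=\sum_j\alpha_jb(\cdot,z_j)+\sum_l\alpha_l'v(\cdot,z_l')$ with $\min F>c$, and let $q$ be its number of terms. For $L>0$, form the list of pairs $(\xi_i,\mu_i)$ as follows.
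\begin{itemize}
\item For each $j$, include the pair $\big(z_j,\ (1+z_j)\sqrt{L\alpha_j}\big)$ once.
\item For each $l$, include $\lceil L\alpha_l'(1+1/z_l')^2\rceil$ copies of the pair $(z_l',0)$.
\end{itemize}
The sum on the right of~\eqref{eq:hard} is at most $L+q$. Expanding the squares, the sum on the left is at least $LF(\tau)-2\sum_i|\mu_i|\ge L\min F-O(\sqrt L)$, uniformly in $\tau$ and $\epsilon$. It suffices to take $L$ large.
\end{proof}

The last proposition relates the empirical and the population error of a function that may depend on the sample in any way. Centering at the population Tikhonov solution and whitening by the regularized covariance are standard devices \citep{cdv,rudi}. We use them at the level $\la_0=\la^2/\kappa^2$, and not at $\la$, which is what removes the additive remainder from Theorem~\ref{thm:random}.

We need the matrix Bernstein inequality of \citet{hsu}. Let $X_1,\dots,X_n$ be i.i.d.\ centered symmetric matrices with $\nor{X_1}\le a$, $\nor{\E X_1^2}\le s^2$ and $\tr\E X_1^2\le s^2d$. Then, for every $\ell>0$,
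\begin{equation}\label{eq:bernstein}
\PP\bigg(\Big\lVert\frac1n\sum_iX_i\Big\rVert>\sqrt{\frac{2s^2\ell}{n}}+\frac{a\ell}{3n}\bigg)\le\frac{2d\,\ell}{e^\ell-\ell-1}.
\end{equation}
This is their bound on the largest eigenvalue, applied to $X_i$ and to $-X_i$.

\begin{proposition}[From the sample to the population]\label{prop:transfer}
In random design, let $t\ge1$ and $\la_0=\kappa^2/t^2$. Let $D$ and $\eta$ be as in~\eqref{eq:eta}, with $\eta\le1/24$. Put $\hat J(f)=\nor{f-f_*}_n^2+\la_0\nor{f}_\hh^2$. Let $h$ be a random element of $\hh$ with $\E[\hat J(h)\mid x_1,\dots,x_n]\le Q\nor{f_*}_n^2$ for some constant $Q\ge1$. Then
\[
\Big|\E\nor{h-f_*}_n^2-\E\nor{h-f_*}_\nu^2\Big|\le24\eta\,\E\hat J(h)+\frac{2\eta Q\nor{f_*}_\nu^2}{t^2}.
\]
\end{proposition}

\begin{proof}
Let $J(f)=\nor{f-f_*}_\nu^2+\la_0\nor{f}_\hh^2$. The quantity to be bounded is $\Gamma=|\E\hat J(h)-\E J(h)|$. Since $\nor{h}_\nu\le\kappa\nor{h}_\hh$,
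\begin{equation}\label{eq:crude}
J(h)\le2\nor{f_*}_\nu^2+3t^2\hat J(h),
\end{equation}
so $\Gamma$ is finite. From $\log(2nt)\ge\log2$ and $\eta\le1/24$ we also get $D\le n$ and $D/n\le\sqrt{D/n}\le2\eta$.

\medskip\noindent\textbf{Decomposition.}
Let $f_0$ minimize $J$ over $\hh$, and put
\[
g=f_*-f_0,\qquad\phi_x=(\Sigma+\la_0I)^{-1/2}k_x,\qquad w=(\Sigma+\la_0I)^{1/2}(h-f_0).
\]
Then $\nor{\phi_x}^2\le D$ and $\E\,\phi_x\otimes\phi_x\preceq I$. Moreover $h(x)-f_0(x)=\scal{w}{\phi_x}$ and $J(h)=J(f_0)+\nor{w}^2$. Define
\[
\zeta=\frac1n\sum_ig(x_i)\phi_{x_i}-\E\,g(x)\phi_x,\qquad
\Delta=\frac1n\sum_i\phi_{x_i}\otimes\phi_{x_i}-\E\,\phi_x\otimes\phi_x .
\]
Expanding the squares gives
\begin{equation}\label{eq:three}
\hat J(h)-J(h)=\big(\nor{g}_n^2-\nor{g}_\nu^2\big)-2\scal{w}{\zeta}+\scal{w}{\Delta w}.
\end{equation}
The first term has mean zero, because $g$ is deterministic.

\medskip\noindent\textbf{The Linear Term.}
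We have $\E\nor{\zeta}^2\le D\nor{g}_\nu^2/n\le DJ(f_0)/n$. By the Cauchy--Schwarz inequality,
\[
2\,\E|\scal{w}{\zeta}|\le2\sqrt{D/n}\,\sqrt{J(f_0)\,\E\nor{w}^2}\le\sqrt{D/n}\;\E J(h)\le2\eta\,\E J(h).
\]

\medskip\noindent\textbf{The Quadratic Term.}
The operators $X_i=\phi_{x_i}\otimes\phi_{x_i}-\E\,\phi_x\otimes\phi_x$ satisfy $\nor{X_i}\le D$ and $\E X_i^2\preceq D\,\E\,\phi_x\otimes\phi_x$. So~\eqref{eq:bernstein} applies with $a=s^2=d=D$. If $\hh$ is infinite dimensional, apply it to the projections of $\phi_x$ on an increasing sequence of finite dimensional subspaces with dense union. These obey the same bounds, and the norms of the compressions of $\Delta$ increase to $\nor{\Delta}$.

Take $\ell=10\log(2nt)\ge6$. The threshold in~\eqref{eq:bernstein} is $\sqrt{20}\,\eta+\frac{10}3\eta^2\le8\eta$, and $\ell/(e^\ell-\ell-1)\le e^{-\ell/2}$. Hence
\[
\PP(\nor{\Delta}>8\eta)\le2D(2nt)^{-5}\le(2nt)^{-4}.
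\]
Let $G$ be the event $\nor{\Delta}>10\eta$. Replacing $x_i$ by an independent copy changes $\Delta$ by at most $D/n\le2\eta$ in norm. It follows that $\PP(G\mid x_i)\le(2nt)^{-4}$ for each $i$, and so
\[
\E\big[\mathbf 1_G\nor{f_*}_n^2\big]\le(2nt)^{-4}\nor{f_*}_\nu^2 .
\]
Outside $G$ we have $|\scal{w}{\Delta w}|\le10\eta J(h)$. On $G$, which depends only on the inputs, we use $\nor{\Delta}\le D\le n$, the bound~\eqref{eq:crude} and the assumption on $h$. This gives
\[
\E\big[\mathbf 1_G|\scal{w}{\Delta w}|\big]\le n\,\E\Big[\mathbf 1_G\big(2\nor{f_*}_\nu^2+3t^2Q\nor{f_*}_n^2\big)\Big]\le\frac{5Q\nor{f_*}_\nu^2}{16\,n^3t^2}\le\frac{\eta Q\nor{f_*}_\nu^2}{t^2},
\]
where the last step uses $\eta\ge\sqrt{(\log2)/n}$.

\medskip\noindent\textbf{Conclusion.}
Taking expectations in~\eqref{eq:three} yields $\Gamma\le12\eta\,\E J(h)+\eta Q\nor{f_*}_\nu^2/t^2$. Since $\E J(h)\le\E\hat J(h)+\Gamma$ and $12\eta\le1/2$, the claim follows.
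\end{proof}

\end{document}
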